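# Worst-case noise amplification in linear effects models from single and double perturbation data

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A linear effects model (LEM) explains perturbation data by a pathway graph and one contribution per gene. For acyclic pathways, the exact effects of all single and double perturbations determine both. We ask how strongly measurement errors can be amplified when the contributions are recovered.

**Results:** For acyclic pathways with $n$ genes, the worst-case amplification is exponential with single perturbations alone, even when the graph is known. We prove that with single and double perturbations it is $n^{\Theta(\log n)}$, so it is neither exponential nor polynomial. Under Gaussian noise of fixed variance and for contributions in $[1,3]$, the graph can be learned from $O(\log n)$ repeats of each experiment. Estimating all contributions to constant accuracy takes $n^{\Theta(\log n)}$ measurements in the worst case. At most $n$ follow-up experiments, allowed to target any number of genes, remove this gap.

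**Supplementary information:** Proofs are given in the Supplementary Material after the references.

## 1 Introduction

A perturbation of a signaling gene spreads to the genes downstream of it. In the linear effects model of Szczurek and Beerenwinkel (2016), the expected effect of an experiment is the sum of the contributions of all genes that the perturbation reaches. The model serves two tasks: learning the pathway graph and attributing the effects to individual genes. Its authors proved identifiability from single and double perturbations and obtained accurate estimates in simulations with up to ten genes.

Identifiability concerns exact data. With noisy data the two tasks behave differently. An edge can be tested by comparing two measurements. The contribution of a gene must be separated from those of all its descendants, whose own downstream sets may overlap in complicated ways. Errors can therefore compound from tier to tier. Double perturbations measure the pairwise overlaps directly, and one might expect them to stop this compounding.

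Earlier work does not say whether they do. Tiuryn and Szczurek (2019) proved that LEMs with signed contributions are identifiable when triple perturbations are added. Gross and Blüthgen (2020) studied identifiability for another class of perturbation models. Numerical stability has been analyzed for other causal models (Schulman and Srivastava, 2016; Sankararaman *et al.*, 2019). For single perturbations, recovery is Möbius inversion, whose exponential worst case is classical (Ziegler, 1991).

The closest results for double perturbations come from Gaussian elimination. As explained in Section 4, the contributions are the pivots of an elimination with rook pivoting. Foster (1997) proved a quasi-polynomial upper bound on the growth of such pivots, and Shah and Urschel (2026) showed that quasi-polynomial growth occurs among general matrices. That statement does not supply a pathway, because the triangular factor of a pathway must be binary and transitive.

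Here, we construct pathways with quasi-polynomial amplification. The construction is our main contribution. Together with a determinant bound, it gives the worst case up to a constant factor in the exponent, including its dependence on pathway depth and on the number of affected genes.

## 2 Noise amplification in linear effects models

Throughout, a *pathway* is a transitively closed acyclic graph on $n\ge2$ genes. For an edge $x\to y$, gene $x$ is a *parent* of $y$ and $y$ is a *child* of $x$. The *depth* is the largest number of genes on a directed path. An experiment $e$ is a nonempty set of targeted genes. For real weights $\gamma$, put

$$\mu_e(\gamma)=\sum\{\gamma_g:\ g\in e\text{ or }g\text{ has a parent in }e\}.$$

A LEM with contributions $\beta_g>0$ generates the measurement $Y_e=\mu_e(\beta)+\epsilon_e$, with independent $N(0,\sigma^2)$ errors.

Let $Z_{xg}=1$ if $x=g$ or $x\to g$, and $Z_{xg}=0$ otherwise. Define the *overlap matrix* by $M_{xy}=\mu_{\{x\}}+\mu_{\{y\}}-\mu_{\{x,y\}}$, so that $M_{xx}=\mu_{\{x\}}$. The definitions give the following.

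FACT 1. *For positive contributions $\beta$ and $x\ne y$, the difference $\mu_{\{x,y\}}-\mu_{\{x\}}$ is zero if $x\to y$ and at least $\beta_y$ otherwise. For all real weights,*

$$M(\gamma)=Z\,\mathrm{diag}(\gamma)\,Z^T.\tag{1}$$

Factorizations of this form go back to Wilf (1968) and Lindström (1969).

Call $\gamma$ *$k$-admissible* if $|\mu_e(\gamma)|\le1$ whenever $|e|\le k$. Let $\kappa_k(n,h,j)$ be the maximum of the $j$-th largest of the numbers $|\gamma_g|$, over all pathways with $n$ genes and depth at most $h$ and all $k$-admissible $\gamma$. We call $\kappa_k(n)=\kappa_k(n,n,1)$ the *noise amplification*.

Thus, if two contribution vectors on the same pathway predict effects within $\eta$ of each other for all $|e|\le k$, their entries differ by at most $\eta\kappa_k(n)$, and this factor is best possible. The vector $\gamma$ represents their difference, so it has both signs even though contributions are positive.

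### 2.1 Single perturbations

The following bounds are standard. The example behind the lower bound is the one that maximizes the Möbius function (Ziegler, 1991).

LEMMA 1: *We have $4^{\lfloor(n-1)/5\rfloor}\le\kappa_1(n)\le2^{n-1}$ and $\kappa_1(n,h,1)\le n^{h-1}$.*

For example, place one receptor above six tiers of five genes, with every gene a parent of all genes in lower tiers. Single perturbations amplify errors at least 4096-fold on this pathway.

Double perturbations reduce the factor to at most 8. Indeed, $\gamma_g=\mu_{\{g,g'\}}-\mu_{\{g'\}}$ for distinct $g,g'$ in one tier. For the receptor $x$ above the tier $g_1,\dots,g_5$, we have $\gamma_x=\mu_{\{x\}}+3\mu_{\{g_1\}}-\sum_{i=2}^5\mu_{\{g_1,g_i\}}$.

### 2.2 Single and double perturbations

Double perturbations exclude exponential amplification on every pathway.

LEMMA 2: *For $1\le j\le n$ and every $h$, we have $\kappa_2(n,h,j)\le(4n^3)^{1+\log_2(n/j)}$.*

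For $j=1$, a bound of this order also follows from Foster (1997). Our proof uses the idea of Wilkinson (1961) of bounding a product of pivots by Hadamard's inequality. The next lemma shows that the order of the exponent cannot be improved.

LEMMA 3: *Let $q\ge4$ be a power of two and $T$ an integer with $1\le T\le q$. There is a pathway with at most $300^Tq^5$ genes and depth at most $T+1$, with real weights $\gamma$, such that $q^5$ genes have weight 1 and every entry of $M(\gamma)$ has absolute value at most $(3/q)^T$.*

The pathway is built from the top down. Each new tier cancels the overlap matrix of all earlier genes exactly. It multiplies the bound on the number of genes by a constant and divides the bound on the new weights by $q/3$.

The obstacle is transitivity. A gene placed below many others inherits all their parents, which quickly destroys the freedom needed for further cancellation. We confine the inherited edges to lines in a finite affine space and move to a new direction in each tier.

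THEOREM 1: *There are absolute constants $c_0,c_1,c_2>0$ such that, for $h\ge2$ and $1\le j\le c_0n$,*

$$n^{c_1m}\le\kappa_2(n,h,j)\le n^{c_2m},\qquad\text{where } m=\min\{h,\ \ln(n/j)\}.$$

*In particular, $\kappa_2(n)=n^{\Theta(\log n)}$.*

Hence errors can compound by a power of $n$ per tier despite the double perturbations, but the total is capped at what logarithmically many tiers produce. The largest errors are also rare: for fixed $\theta>0$, all but a fraction $\theta$ of the entries of a 2-admissible vector are polynomially bounded.

## 3 Experimental repeats required for noisy data

Fix a failure probability $\alpha\in(0,1)$ and an accuracy $\varepsilon\in(0,1/2]$. Put $r(\eta)=\lceil2\sigma^2\eta^{-2}\ln(4n^2/\alpha)\rceil$.

THEOREM 2: *Consider acyclic LEMs with $\beta\in[1,3]^n$. Statements (a)–(c) hold with probability at least $1-\alpha$, without prior knowledge of the graph.*

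*(a) The graph can be recovered from $r(1/4)$ repeats of each single and double perturbation.*

*(b) All contributions can be estimated within $\varepsilon$ from $r(\varepsilon/(2\kappa_2(n)))$ repeats of these experiments.*

*(c) The same accuracy can be reached with $r(\varepsilon/2)$ repeats if one adds at most $n$ follow-up experiments of unrestricted size.*

*(d) There is a pathway on $n$ genes with the following property. Suppose a procedure is given the graph and takes $R$ measurements of single or double perturbations, possibly chosen adaptively. If, for every $\beta\in[1,3]^n$, it estimates all contributions with error less than 1 with probability at least $3/4$, then $R\ge\sigma^2\kappa_2(n)^2/4$.*

The constant guess $\hat\beta_g=2$ has error at most 1 and uses no data. For fixed $\sigma>0$, improving on that guarantee with single and double perturbations takes $n^{\Omega(\log n)}$ measurements. In contrast, $O(n^2\log n)$ measurements reveal the whole graph.

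## 4 Application to Gaussian elimination

In rook pivoting, each pivot must have maximal absolute value in its row and column of the remaining matrix, with ties allowed. The growth factor is the largest absolute entry encountered, divided by the largest absolute entry of the input.

Take a pathway and a vector attaining $\kappa_2(n)$, and perturb $\gamma$ slightly so that it has no zero entry. Number children before parents, which makes $Z$ unit lower triangular. By Equation (1), elimination on $M(\gamma)$ in this order has pivots $\gamma_g$. Every entry of the pivot row and column equals $0$ or $\gamma_g$, so these are rook pivots. The entries of the input have absolute value at most 4, so the growth factor is $n^{\Omega(\log n)}$.

This strengthens the order-of-growth result of Shah and Urschel (2026) for rook pivoting. Quasi-polynomial growth already occurs for nonsingular symmetric matrices whose triangular factor is the 0/1 matrix of a partial order.

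## 5 Conclusion

Single and double perturbations identify both parts of an acyclic LEM, but in the worst case the two parts require superpolynomially different amounts of data. Theorem 2(c) gives a remedy: learn the graph first, and then, for each gene, perturb its children together.

The lower bounds are asymptotic and their constants are large. They do not predict poor estimates for small pathways, and they do not conflict with the simulations of Szczurek and Beerenwinkel (2016). We have not determined the best constants in Theorem 1, or whether $\kappa_k(n)$ is polynomial for some fixed $k\ge3$.

---

## Supplementary Material

### S1 Proof of Lemma 1

If $\gamma$ is 1-admissible, then $|\gamma_x|\le1+\sum_{x\to g}|\gamma_g|$. Numbering children before parents, induction gives $|\gamma_i|\le2^{i-1}$. Induction on depth gives the bound $n^{h-1}$, since $1+(n-1)n^{l-1}\le n^l$.

For the lower bound, let $t=\lfloor(n-1)/5\rfloor$. Form tiers $0,\dots,t-1$ of five genes each, and put the remaining genes in tier $t$. Make each gene a parent of all genes in tiers of smaller index, and give the genes of tier $l$ weight $(-4)^l$. Every single effect then equals $(-4)^l+5\sum_{i<l}(-4)^i=1$. ∎

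### S2 Proof of Lemma 2

Let $\gamma$ be 2-admissible, so $|M_{xy}|\le3$. For $\tau\ge1$, let $G_\tau=\{g:|\gamma_g|>\tau\}$ and suppose $p=|G_\tau|\ge1$. Consider the matrix with entries

$$\sum_{g\in G_\tau}\gamma_gZ_{xg}Z_{yg},\qquad x,y\in G_\tau.$$

By Equation (1), these have absolute value at most $3+(n-1)\tau\le2n\tau$. The determinant is $\prod_{g\in G_\tau}\gamma_g$, because the restriction of $Z$ to $G_\tau$ is unit triangular in a suitable order. Hadamard's inequality gives

$$\prod_{g\in G_\tau}\frac{|\gamma_g|}{\tau}\le(2n^{3/2})^p.$$

Every factor exceeds 1, so at most $p/2$ factors exceed $4n^3$. Thus $|G_{4n^3\tau}|\le|G_\tau|/2$. Starting from $\tau=1$, at most $n/2^i$ weights exceed $(4n^3)^i$ in absolute value. For $i=1+\lfloor\log_2(n/j)\rfloor$ this is fewer than $j$. ∎

### S3 Proof of Lemma 3

#### S3.1 Attaching genes

For sets of genes, with indicator vectors $\mathbf 1_W$, write

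$$K(W)=\mathbf 1_W\mathbf 1_W^T,\qquad[X,B]=\mathbf 1_X\mathbf 1_B^T+\mathbf 1_B\mathbf 1_X^T.$$

Matrices are extended by zeros when genes are added. A set is *closed* if it contains all parents of its members. The *closure* of a set consists of the set and all parents of its members.

To *attach* a gene $g$ of weight $c$ to a closed set $W$ is to add $g$ with parent set $W$ and no children. The result is again a pathway. Closed sets stay closed, and edges among existing genes are unchanged. By Equation (1), $M$ changes by $cK(W\cup\{g\})$.

An *antichain* is a set of genes with no edges among them. If $W$ is the closure of an antichain $A$, then no gene of $A$ has a child in $W$. Hence $W\setminus E$ is closed for every $E\subseteq A$. For disjoint $X,B\subseteq A$, expansion gives

$$[X,B]=K(W)-K(W\setminus X)-K(W\setminus B)+K(W\setminus(X\cup B)).\tag{2}$$

We call $[X,B]$ a *free bracket* if $X$ and $B$ are disjoint and their union is an antichain.

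#### S3.2 Two families of matrices

Let $\mathbb F$ be the field with $q$ elements and $\chi:\mathbb F\to\{\pm1\}$ a nontrivial additive character. Put $U=\mathbb F^2$ and $V=\mathbb F^3$, and let $J$ be the all-ones $U\times U$ matrix.

The first family consists of the Hadamard matrices of standard quadratic bent functions (Rothaus, 1976). For $\lambda\in\mathbb F\setminus\{0\}$ and $a,u\in U$, define

$$H_\lambda(a,u)=\chi\big((a_1+u_1)(a_2+u_2)/\lambda\big),\qquad N_\lambda=(J-H_\lambda)/2.$$

Both matrices are symmetric, $H_\lambda$ has row sums $q$, and $N_\lambda$ is binary. With $x=a+u$,

$$(H_{\lambda'}H_{\lambda''})(a,u)=\sum_{y\in U}\chi\Big(\frac{y_1y_2}{\lambda'}+\frac{(x_1+y_1)(x_2+y_2)}{\lambda''}\Big).$$

The sum over $y_2$ vanishes unless $(\lambda'+\lambda'')y_1=\lambda'x_1$, in which case it equals $q\chi((x_1+y_1)x_2/\lambda'')$. It follows that $H_\lambda^2=q^2I$, and that $H_{\lambda'}H_{\lambda''}=qH_{\lambda'+\lambda''}$ for $\lambda'\ne\lambda''$.

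Consequently, every row of $N_\lambda$ has $\rho=(q^2-q)/2$ ones. For two distinct rows, exactly $q^2/4$ columns have 0 in the first and 1 in the second. Since $q\ge4$, every nonzero $\lambda$ is a sum $\lambda'+\lambda''$ of distinct nonzero elements. Then $4N_{\lambda'}N_{\lambda''}=(q^2-2q)J+qH_\lambda$, that is,

$$N_\lambda=\frac{q-1}{2}J-\frac2qN_{\lambda'}N_{\lambda''}.\tag{3}$$

The second family uses many lines through each point, as in local decoding of Reed–Muller codes. Let $d_1,\dots,d_q$ be the vectors $(1,z,z^2)$, $z\in\mathbb F$. Any three of them are linearly independent. For $b,v\in V$, set

$$\delta(b,v)=\begin{cases}0&\text{if }v=b,\\ i&\text{if }v-b\text{ is a nonzero multiple of }d_i,\\ \infty&\text{otherwise.}\end{cases}$$

Let $\Lambda_i$ be the binary $V\times V$ matrix indicating $\delta(b,v)=i$. We index Kronecker products by $(N\otimes\Lambda)((a,b),(u,v))=N(a,u)\Lambda(b,v)$.

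#### S3.3 Basic matrices

A *block* $B$ is an antichain of $q^5$ genes labeled bijectively by $U\times V$. Its *fibre* $B_v$ consists of the genes with labels in $U\times\{v\}$. For disjoint blocks $X,B$, let $\langle Q\rangle_{X,B}$ be the matrix equal to $Q$ on $X\times B$, to $Q^T$ on $B\times X$, and to zero elsewhere.

A *basic matrix* has one of three types.

- **Type L.** A sum $\sum_{l=1}^{q^4}K(W_l)$, where the $W_l$ are closed sets, possibly repeated or empty.
- **Type D.** The matrix $D(B)=\sum_vK(B_v)-I_B$, where $B$ is a block and $I_B$ is the identity on $B$.
- **Type P of index $i$**, for $0\le i\le q$. A matrix $\langle N_\lambda\otimes\Lambda_i\rangle_{X,B}$, where $X,B$ are disjoint blocks, there is no edge from $B$ to $X$, and every edge from $(a,b)\in X$ to $(u,v)\in B$ satisfies

$$\delta(b,v)<i,\qquad\text{or}\qquad\delta(b,v)=i\ \text{ and }\ N_\lambda(a,u)=0.\tag{4}$$

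Basic matrices remain basic when genes are attached. By Equation (2), a sum of at most $q^4$ free brackets is a combination of four type L matrices with coefficients $\pm1$.

LEMMA S1: *Let $R$ be a basic matrix, of index $i<q$ if it has type P. One can attach at most $40q^5$ genes, with weights of absolute value at most $3/q$, to closed sets of existing genes, so that the resulting change $\Delta$ in $M$ satisfies:*

*(i) $R+\Delta$ vanishes on all pairs of previously existing genes, including the diagonal.*

*(ii) $R+\Delta$ is a linear combination of at most 300 basic matrices, with coefficients of absolute value at most $3/q$. Those of type P have index 0 or, if $R$ has type P, index $i+1$.*

*Proof.* In each case we write $R$ as a combination of matrices $K(W)$ with $W$ closed. For each term $cK(W)$ we attach genes of total weight $-c$ to $W$. This gives (i). It remains to choose the representation and verify (ii) and the bounds.

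**Type L.** Let $R=\sum_lK(W_l)$. Attach to each $W_l$ a set $C_l$ of $q$ genes of weight $-1/q$. Label these $q^5$ genes as a block $B'$ in which each fibre is a union of $q$ of the sets $C_l$. Let $B'_{v(l)}$ be the fibre containing $C_l$. Comparing entries gives

$$R+\Delta=\frac1q\Big(\sum_lK(W_l)-\sum_lK(W_l\cup C_l)+D(B')-\frac12\sum_l[C_l,B'_{v(l)}\setminus C_l]\Big).$$

The sets $W_l\cup C_l$ are closed and the brackets are free. We obtain seven basic matrices with coefficients of absolute value at most $1/q$. For a multiple $cR$, we multiply the new weights by $c$.

**A step shared by types D and P.** Suppose that $W_v$ is closed for each $v\in V$. Suppose also that for each $w\in U$ we have $E_{w,v}\subseteq W_v$ with $W_v\setminus E_{w,v}$ closed. Attach one gene $g_{w,v}$ of weight $-c$ to $W_v\setminus E_{w,v}$. These genes form a block $B'$. If $\Delta'$ is the change they cause, then

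$$c\sum_{w,v}K(W_v\setminus E_{w,v})+\Delta'=c\Big(\sum_vK(W_v)-\sum_vK(W_v\cup B'_v)+D(B')+\sum_{w,v}[E_{w,v},\{g_{w,v}\}]\Big).\tag{5}$$

Indeed, both sides equal $-c$ on the diagonal of $B'$ and between $g_{w,v}$ and its parents, and vanish elsewhere. The first three terms on the right are basic. In each use we check the last term.

**Type D.** Let $R=D(B)$ and fix any nonzero $\lambda$. Let $W_v$ be the closure of $B_v$, and put $E_{w,v}=\{(u,v)\in B:N_\lambda(u,w)=1\}$. Then

$$\frac{q^2}4\big(K(B_v)-I_{B_v}\big)=(q^2-\rho)K(W_v)+\rho K(W_v\setminus B_v)-\sum_wK(W_v\setminus E_{w,v}).$$

To check this, consider an entry of the right side indexed by two genes of $W_v$.

- If neither gene is in $B_v$, the entry is $(q^2-\rho)+\rho-q^2=0$.
- If exactly one is in $B_v$, or both are the same gene of $B_v$, it is $(q^2-\rho)-(q^2-\rho)=0$.
- For distinct $(u,v),(u',v)\in B_v$, it counts the $w$ with $N_\lambda(u,w)=0$ and $N_\lambda(u',w)=1$, so it is $q^2/4$.

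Sum over $v$ and multiply by $4/q^2$. We obtain two type L matrices with coefficients $2\pm2/q$, which we treat as above, and a term to which (5) applies with $c=-4/q^2$.

The last sum in (5) is $\langle N_\lambda\otimes\Lambda_0\rangle_{B,B'}$. Since $W_v\cap B=B_v$, a gene $(u,b)\in B$ is a parent of $g_{w,v}$ only if $b=v$ and $N_\lambda(u,w)=0$. So this matrix has type P and index 0. Altogether we use $3q^5$ genes and obtain 18 basic matrices. All weights and coefficients have absolute value at most $3/q$.

**Type P.** Let $R=\langle N_\lambda\otimes\Lambda_i\rangle_{X,B}$. Put $s=-1$ if $i=0$ and $s=1$ otherwise. Equation (3) gives

$$N_\lambda\otimes\Lambda_i=N_\lambda\otimes(\Lambda_i-s\Lambda_{i+1})+\frac{s(q-1)}2\,J\otimes\Lambda_{i+1}-\frac{2s}q\,(N_{\lambda'}N_{\lambda''})\otimes\Lambda_{i+1}.\tag{6}$$

We treat the three terms in turn.

*First term.* Suppose $C,C'\subseteq V$ satisfy $\delta\ge i$ on $C\times C'$. Then

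$$\langle N_\lambda\otimes\mathbf 1_C\mathbf 1_{C'}^T\rangle_{X,B}=\sum_{u\in U}\Big[\{(a,b)\in X:N_\lambda(a,u)=1,\ b\in C\},\ \{(u,v)\in B:v\in C'\}\Big].\tag{7}$$

These $q^2$ brackets are free by (4).

If $i=0$, then $\Lambda_0+\Lambda_1=\sum_\ell\mathbf 1_\ell\mathbf 1_\ell^T$, where $\ell$ runs over the $q^2$ lines of direction $d_1$. By (7), the first term gives $q^4$ free brackets, hence four type L matrices with coefficients $\pm1$.

If $i\ge1$, partition $V$ into the $q$ planes parallel to $d_i$ and $d_{i+1}$. The matrix $\Lambda_i-\Lambda_{i+1}$ vanishes between different planes. Within a plane, fix an origin $o$ and use coordinates $v=o+v_1d_{i+1}+v_2d_i$. For $b,v$ in that plane,

$$(\Lambda_i-\Lambda_{i+1})(b,v)=\mathbf 1[b_1=v_1]-\mathbf 1[b_2=v_2]=\frac1q\sum_{z\in\mathbb F}\big(\chi(zb_1)\chi(zv_1)-\chi(zb_2)\chi(zv_2)\big).$$

For each $z$, split the plane into four cells, possibly empty, according to the sign pattern $(\chi(zv_1),\chi(zv_2))$. The summand is constant on each product $C\times C'$ of cells. It equals $\pm2$ for the eight ordered pairs of patterns that differ in exactly one position, with a sign depending only on the patterns. It is zero for the other pairs.

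On the eight relevant products, $v-b$ is a nonzero vector in the span of $d_i$ and $d_{i+1}$. It is therefore not a multiple of any $d_l$ with $l<i$, so $\delta(b,v)\ge i$ and (7) applies. For each of the eight pairs of patterns, summing over the planes, $z$ and $u$ gives $q^4$ free brackets. The first term thus yields 32 type L matrices with coefficients $\pm2/q$.

*Second term.* Put $X^v=\{(a,b)\in X:\delta(b,v)=i+1\}$. By (4), $A_v=X^v\cup B_v$ is an antichain. Moreover,

$$\langle J\otimes\Lambda_{i+1}\rangle_{X,B}=\sum_v[X^v,B_v].$$

The second term is therefore $s/2$ times a sum of $(q-1)q^3$ free brackets. It yields four type L matrices with coefficients $\pm1/2$.

*Third term.* Define

$$X_{w,v}=\{(a,b)\in X^v:N_{\lambda'}(a,w)=1\},\qquad B_{w,v}=\{(u,v)\in B:N_{\lambda''}(u,w)=1\}.$$

Then

$$\langle(N_{\lambda'}N_{\lambda''})\otimes\Lambda_{i+1}\rangle_{X,B}=\sum_{w,v}[X_{w,v},B_{w,v}].$$

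Expand each bracket by (2), using the closure $W_v$ of $A_v$. This gives four sums to which (5) applies with $c=\pm2/q$. Their sets $E_{w,v}$ are, respectively, $\emptyset$, $X_{w,v}$, $B_{w,v}$ and $X_{w,v}\cup B_{w,v}$. Each sum receives its own new block $B'$.

In the two cases that remove $X_{w,v}$, these sets contribute $\langle N_{\lambda'}\otimes\Lambda_{i+1}\rangle_{X,B'}$ to the last sum in (5). Let $(a,b)\in X$ be a parent of $g_{w,v}$. There are two possibilities.

- It lies in $X^v\setminus X_{w,v}$. Then $\delta(b,v)=i+1$ and $N_{\lambda'}(a,w)=0$.
- It is a parent of a gene of $A_v$. That gene lies in $B_v$, since $X$ is an antichain, and so $\delta(b,v)\le i$ by (4).

Hence this matrix has type P and index $i+1$.

In the two cases that remove $B_{w,v}$, these sets contribute $\langle N_{\lambda''}\otimes\Lambda_0\rangle_{B,B'}$. There are no edges from $B$ to $X\cup B$, so $W_v\cap B=B_v$. A parent $(u,b)\in B$ of $g_{w,v}$ therefore has $b=v$ and $N_{\lambda''}(u,w)=0$. Hence this matrix has type P and index 0.

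*Count.* Apply the type L step to the at most 36 type L matrices from the first two terms, whose coefficients have absolute value at most 1. Including the four blocks from the third term, we attach at most $40q^5$ genes. We obtain at most $36\cdot7+4\cdot3+4=268$ basic matrices. All weights and coefficients have absolute value at most $2/q$. ∎

#### S3.4 Iteration

Start with one block $B$ whose genes all have weight 1. Then $M=I_B=\sum_vK(B_v)-D(B)$ is a combination of two basic matrices with coefficients $\pm1$.

In each round, apply Lemma S1 to every term of the current combination, and multiply the new weights by the coefficient of that term. All applications in a round refer to the pathway at the start of that round.

By induction, after round $t$ the matrix $M$ is a combination of at most $2\cdot300^t$ basic matrices. Their coefficients have absolute value at most $(3/q)^t$, and their indices are at most $t-1$. So $T\le q$ rounds can be performed. Each round increases the depth by at most one. The final number of genes is at most

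$$q^5\Big(1+80\sum_{t=0}^{T-1}300^t\Big)\le300^Tq^5.$$

By (i), the final $M$ vanishes on all pairs of genes present before round $T$. A gene $g$ added in round $T$ has no children, so each entry in its row and column is $0$ or $\gamma_g$. Since $|\gamma_g|\le(3/q)^T$, Lemma 3 follows. ∎

### S4 Proof of Theorem 1

Since $\kappa_2(n,h,j)\le\kappa_1(n,h,1)$ and $4n^3\le n^5$, Lemmas 1 and 2 give

$$\log_n\kappa_2(n,h,j)\le\min\{h-1,\ 5+5\log_2(n/j)\}.$$

This is the upper bound, provided $c_0\le1/2$.

For the lower bound, let $q$ be the largest power of two with $q^{10}\le n$, and put

$$T=\min\Big\{h-1,\ \Big\lfloor\log_{300}\big(\tfrac12\sqrt{n/j}\big)\Big\rfloor\Big\}.$$

We have $n\ge n/j\ge1/c_0$. For a sufficiently small absolute $c_0$, it follows that $q\ge\max\{81,n^{1/20}\}$, that $1\le T\le q$, and that $T$ is at least an absolute positive constant times $m$.

Take $\lceil j/q^5\rceil$ disjoint copies of the weighted pathway of Lemma 3. Together they have at most

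$$(j+q^5)\,300^T\le(j+\sqrt n)\cdot\tfrac12\sqrt{n/j}\le n$$

genes. Add isolated genes of weight zero to reach $n$. The depth is at most $h$, and at least $j$ genes have weight 1.

The overlap matrix vanishes between different copies, and $\mu_{\{x,y\}}=M_{xx}+M_{yy}-M_{xy}$. So every single and double effect has absolute value at most $3(3/q)^T\le q^{-T/2}$. Multiplying the weights by $q^{T/2}$ gives a 2-admissible vector. Hence $\kappa_2(n,h,j)\ge q^{T/2}\ge n^{T/40}$. ∎

### S5 Proof of Theorem 2

The average $\bar Y_e$ of $r(\eta)$ repeats has error at least $\eta$ with probability at most $2\exp(-r(\eta)\eta^2/(2\sigma^2))\le\alpha/(2n^2)$. This also holds for follow-up experiments, conditionally on earlier data. At most $2n^2$ averages are used. So with probability at least $1-\alpha$, all of them have error less than $\eta$. We assume this event in (a)–(c), where in each case $\eta\le1/4$.

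(a) Declare an edge $x\to y$ exactly when $\bar Y_{\{x,y\}}-\bar Y_{\{x\}}<1/2$. By Fact 1, every decision is correct.

(b) Let $\eta=\varepsilon/(2\kappa_2(n))$ and recover the graph as in (a). By linear programming, find $\hat\beta\in[1,3]^n$ with $|\mu_e(\hat\beta)-\bar Y_e|\le\eta$ for all $|e|\le2$. The true $\beta$ is feasible. The vector $(\hat\beta-\beta)/(2\eta)$ is 2-admissible, so every error is at most $2\eta\kappa_2(n)=\varepsilon$.

(c) Let $\eta=\varepsilon/2$ and recover the graph. For each gene $g$ with a nonempty set $e_g$ of children, perform the experiment $e_g$. By transitivity, $\beta_g=\mu_{\{g\}}-\mu_{e_g}$. For a gene without children, $\beta_g=\mu_{\{g\}}$. Substituting averages gives errors of at most $2\eta=\varepsilon$.

(d) Write $\kappa=\kappa_2(n)$. Take a pathway and a 2-admissible $\gamma$ with $\max_g|\gamma_g|=\kappa$, and put $\beta^\pm_g=2\pm\gamma_g/\kappa$. Both vectors lie in $[1,3]^n$, and they differ by 2 in some coordinate. No estimate has all errors less than 1 for both. The two distributions of the procedure's output therefore have total variation distance at least $1/2$.

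The expected effects under $\beta^+$ and $\beta^-$ differ by at most $2/\kappa$ in every allowed experiment. By the chain rule, the Kullback–Leibler divergence between the two sequences of $R$ adaptively chosen measurements is at most $2R/(\sigma^2\kappa^2)$. Pinsker's inequality requires it to be at least $2(1/2)^2=1/2$. Hence $R\ge\sigma^2\kappa^2/4$. ∎
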